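# A Least-Mass Proof for Constrained Alignment and Composition of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained diffusion model can be adapted by aligning it with rewards or by composing it with other models. Khalafi, Hounie, Ding and Ribeiro pose both tasks as constrained problems in reverse KL divergence. Their main result is that both problems are strongly dual, with an exponential tilt solving the first and a weighted product solving the second. Their argument takes strong duality from convex optimization theory and presupposes a primal solution. We give a direct proof based on one observation: in a family of functions closed under weighted geometric means, the member with the least integral $Z$, once normalized, has KL divergence at most $-\log Z$ from every integrable member. This takes a single application of monotone convergence. It gives existence, uniqueness, the closed form and strong duality for both problems, on any sample space. The proof needs no separation or minimax theorem, no differentiability of the partition function, and no case analysis of active constraints.

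## 1 Introduction

Adapting a generative model usually means reconciling several demands. In *alignment*, the new model must earn prescribed expected rewards while moving little from a pretrained one. In *composition*, it must stay near several pretrained models at once. Khalafi et al. [1] express these demands as constraints and characterize the optimal distributions in their Theorems 1 and 3. We take this pair of theorems as their main result. Their Theorems 2 and 4 transfer strong duality to diffusion models.

For fixed multipliers, minimizing either Lagrangian is a one-line computation. The difficulty is to show that, for some multiplier, this minimizer satisfies the constraints and closes the duality gap. Existing arguments either invoke a duality or minimax theorem [1, 3], or differentiate the partition function [5, 6, 7]. Differentiation needs care at the boundary of the multiplier set, which is where the optimum lies whenever a constraint is slack.

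We write each Lagrangian as a KL divergence to an *unnormalized* function $w_\lambda$ and choose the $w_\lambda$ of least total mass. Comparing it with other members of the family then gives the required inequalities directly, wherever the optimum lies. Our contributions fall into three groups.

**(i) Common formulation**

- Both problems reduce to minimizing total mass over a log-affine family. One lemma, with a four-line proof, supplies the hard direction for both (Section 2).

**(ii) Simplified analysis**

- For alignment, we compare the optimal multiplier with zero and with larger multipliers (Section 3). Rewards may be unbounded.
- For composition, we compare it with the vertices of the simplex (Section 4). The models may have different supports and infinite pairwise divergences.

**(iii) Scope**

- Existence of the primal solutions is proved. Strong duality for diffusion models needs only that the score class realize one distribution.
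- We correct a missing linear term in the alignment dual function of [1], and show by examples that the conventions we make explicit are needed (Section 5).

The characterizations have classical antecedents, as do our tools. Appendix B gives the credits.

## 2 Composition and Alignment as Least-Mass Problems

Section 2.1 recalls the two problems, and Section 2.2 states the two lemmas that solve them.

### 2.1 The two problems in distribution space

Distributions are densities with respect to a $\sigma$-finite measure $\mu$ on an arbitrary measurable space. This loses nothing: $\mu$ can be the sum of the pretrained laws, and a law without a density then has infinite divergence from each of them. Densities that agree almost everywhere are identified. Vector inequalities are coordinatewise, $e_i$ is the $i$th unit vector, and $\Delta:=\{\lambda\ge0:\mathbf 1^\top\lambda=1\}$.

**Reward alignment:** Given a model $q$, measurable real-valued rewards $r=(r_1,\dots,r_m)$ and thresholds $b\in\mathbb R^m$, let

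$$
P^\star_{\rm ALI}:=\inf_p\; D_{\rm KL}(p\,\Vert\,q)\quad\text{subject to}\quad \mathbb E_p[r_i]\ge b_i\ \text{ for } i=1,\dots,m. \tag{UR-A}
$$

The constraints include integrability of the rewards under $p$.

**Product composition (AND):** Given models $q^1,\dots,q^m$, let

$$
P^\star_{\rm AND}:=\inf_{p,\,u}\; u\quad\text{subject to}\quad D_{\rm KL}(p\,\Vert\,q^i)\le u\ \text{ for } i=1,\dots,m. \tag{UR-C}
$$

In either problem, $\mathcal P$ denotes the set of $p$ for which all the displayed divergences and expectations are finite. Lagrangians are minimized over $\mathcal P$.

### 2.2 KL divergence to unnormalized models

We keep the notation $D_{\rm KL}(p\,\Vert\,w):=\int p\log(p/w)\,d\mu$ when $w\ge0$ is not normalized, and call $Z=\int w\,d\mu$ the *mass* of $w$. The first lemma is the standard Gibbs principle.

**Lemma 1 (Gibbs principle).** *If $0<Z<\infty$, then every density $p$ satisfies*

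$$
D_{\rm KL}(p\,\Vert\,w)=-\log Z+D_{\rm KL}(p\,\Vert\,w/Z)\ \ge\ -\log Z, \tag{1}
$$

*with equality exactly when $p=w/Z$. Moreover, let $0<Z\le\infty$, and let $\mathcal P$ be a class on which $D_{\rm KL}(\cdot\,\Vert\,w)$ is defined. If $\mathcal P$ contains the normalized restrictions of $w$ to sets $A_n$ that increase to cover $\{w>0\}$, then $\inf_{p\in\mathcal P}D_{\rm KL}(p\,\Vert\,w)=-\log Z$.*

See Appendix C.1 for the proof. The second lemma gives a bound in the opposite direction. Let $\Lambda\subseteq\mathbb R^m$ be convex. A family $(w_\lambda)_{\lambda\in\Lambda}$ is *log-affine* if its members are positive on a common set $S$ and zero elsewhere, and $\lambda\mapsto\log w_\lambda(x)$ is affine for each $x\in S$. Write $Z(\lambda)$ for the mass of $w_\lambda$.

**Lemma 2 (Least mass).** *Suppose that $\lambda^\star$ minimizes the mass in a log-affine family, with $0<Z(\lambda^\star)<\infty$. Put*

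$$
p^\star:=w_{\lambda^\star}/Z(\lambda^\star),\qquad d^\star:=-\log Z(\lambda^\star). \tag{2}
$$

*For every $\lambda\in\Lambda$ with $Z(\lambda)<\infty$, the function $\log(w_\lambda/w_{\lambda^\star})$ is $p^\star$-integrable and*

$$
\mathbb E_{p^\star}\!\left[\log\frac{w_\lambda}{w_{\lambda^\star}}\right]\ge0,
\qquad\text{equivalently}\qquad
D_{\rm KL}(p^\star\,\Vert\,w_\lambda)\le d^\star. \tag{3}
$$

See Appendix C.2 for the proof. Minimality says that, under $p^\star$, the ratio $w_\lambda/w_{\lambda^\star}$ has power mean at least one for every order $t\in(0,1]$. Its geometric mean is the limit of these power means, so it is also at least one.

## 3 Alignment under Multiple Reward Constraints

We solve Problem (UR-A) in Section 3.1 and pass to diffusion models in Section 3.2.

### 3.1 Alignment in distribution space

The Lagrangian and dual function are

$$
L_{\rm ALI}(p,\lambda):=D_{\rm KL}(p\,\Vert\,q)-\lambda^\top(\mathbb E_p[r]-b),\qquad
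D_{\rm ALI}(\lambda):=\inf_{p\in\mathcal P}L_{\rm ALI}(p,\lambda),
$$

and the dual value is $D^\star_{\rm ALI}:=\sup_{\lambda\ge0}D_{\rm ALI}(\lambda)$. Define the reward tilt

$$
q_{\rm rw}^{(\lambda)}:=\frac{q\,e^{\lambda^\top r}}{Z_{\rm rw}(\lambda)},\qquad Z_{\rm rw}(\lambda):=\mathbb E_q\big[e^{\lambda^\top r}\big].
$$

In [1] this tilt is taken to be a distribution for every $\lambda>0$. We adopt the same convention:

$$
Z_{\rm rw}(\lambda)<\infty\quad\text{for all }\lambda>0. \tag{N}
$$

It is needed only for attainment of the primal infimum. Appendix D proves strong duality without it.

**Assumption 1 (Feasibility).** *Some $\bar p\ll q$ satisfies $\mathbb E_{\bar p}[r_i]>b_i$ for all $i$.*

Absolute continuity is implicit in [1] and cannot be dropped (Section 5.1). We do not require $D_{\rm KL}(\bar p\,\Vert\,q)<\infty$.

**Theorem 1 (Reward alignment).** *Under Assumption 1 and (N),*

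$$
D_{\rm ALI}(\lambda)=\lambda^\top b-\log Z_{\rm rw}(\lambda)\quad\text{for all }\lambda\ge0, \tag{4}
$$

*the dual supremum is attained, and $P^\star_{\rm ALI}=D^\star_{\rm ALI}$. For every dual optimum $\lambda^\star$, the unique solution of (UR-A) is $p^\star=q_{\rm rw}^{(\lambda^\star)}$. Hence (UR-A) is equivalent to minimizing $D_{\rm KL}(p\,\Vert\,q_{\rm rw}^{(\lambda^\star)})$ without constraints.*

See Appendix C.3 for the proof, which applies Lemma 2 to $w_\lambda=q\,e^{\lambda^\top(r-b)}$. The formula printed in [1] omits $\lambda^\top b$. It agrees with (4) once the thresholds are absorbed into the rewards.

### 3.2 Alignment of diffusion models

A score function $s$ in a class $\mathcal S$ induces a law $p_{0:T}(\cdot\,;s)$ on backward trajectories, with final marginal $p_0(\cdot\,;s)$. Problem (SR-A) of [1] is (UR-A) on path space, with the pretrained path law $q_{0:T}$ as reference, rewards $r(x_0)$, and $p$ restricted to the laws induced by $\mathcal S$. Denote its primal and dual values by $\bar P^\star_{\rm ALI}$ and $\bar D^\star_{\rm ALI}$. When the sampler has positive noise variances, its path laws have positive densities, so absolute continuity in Assumption 1 is automatic.

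**Theorem 2 (Strong duality).** *Let Assumption 1 and (N) hold on path space. If some $s\in\mathcal S$ induces the path law $p^\star$ of Theorem 1, then $\bar P^\star_{\rm ALI}=\bar D^\star_{\rm ALI}$.*

See Appendix C.5 for the proof. This covers the hypothesis of [1, Theorem 2], under which $\mathcal S$ induces every path law.

## 4 Composition of Multiple Pretrained Models

We solve Problem (UR-C) in Section 4.1 and pass to diffusion models in Section 4.2.

### 4.1 Product composition in distribution space

The Lagrangian and dual function are

$$
L_{\rm AND}(p,u,\lambda):=u+\sum_{i=1}^m\lambda_i\big(D_{\rm KL}(p\,\Vert\,q^i)-u\big),\qquad
D_{\rm AND}(\lambda):=\inf_{p\in\mathcal P,\,u\in\mathbb R}L_{\rm AND}(p,u,\lambda),
$$

and $D^\star_{\rm AND}:=\sup_{\lambda\ge0}D_{\rm AND}(\lambda)$. Let $S:=\{x:q^i(x)>0\text{ for all }i\}$. For $\lambda\in\Delta$, define

$$
q_{\rm AND}^{(\lambda)}:=\frac{\mathbb 1_S\prod_i(q^i)^{\lambda_i}}{Z_{\rm AND}(\lambda)},\qquad
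Z_{\rm AND}(\lambda):=\int_S\prod_i(q^i)^{\lambda_i}\,d\mu. \tag{5}
$$

For $\lambda>0$ this is the tilted product of [1]. When some weights vanish, it is the continuous extension of that product.

**Assumption 2 (Feasibility).** *Some pair $(p,u)$ satisfies $D_{\rm KL}(p\,\Vert\,q^i)<u$ for all $i$.*

**Theorem 3 (Product composition).** *Under Assumption 2, $D_{\rm AND}(\lambda)=-\log Z_{\rm AND}(\lambda)$ on $\Delta$, and $D_{\rm AND}(\lambda)=-\infty$ for all other $\lambda\ge0$. The dual supremum is attained, and $P^\star_{\rm AND}=D^\star_{\rm AND}$. For every dual optimum $\lambda^\star$, the unique solution of (UR-C) is*

$$
p^\star=q_{\rm AND}^{(\lambda^\star)},\qquad u^\star=-\log Z_{\rm AND}(\lambda^\star).
$$

*Hence (UR-C) is equivalent to minimizing $D_{\rm KL}(p\,\Vert\,q_{\rm AND}^{(\lambda^\star)})$ without constraints.*

See Appendix C.4 for the proof. For the family of weighted products, inequality (3) at the vertex $e_i$ is exactly the $i$th constraint of (UR-C).

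### 4.2 Composition of diffusion models

Problem (SR-C) of [1] is (UR-C) for the final marginals of the pretrained models, with $u\ge0$ and $p$ restricted to $\{p_0(\cdot\,;s):s\in\mathcal S\}$. Denote its primal and dual values by $\bar P^\star_{\rm AND}$ and $\bar D^\star_{\rm AND}$.

**Theorem 4 (Strong duality).** *Let Assumption 2 hold. If some $s\in\mathcal S$ has the distribution $p^\star$ of Theorem 3 as its final marginal, then $\bar P^\star_{\rm AND}=\bar D^\star_{\rm AND}$.*

See Appendix C.5 for the proof. Again, this covers the hypothesis of [1, Theorem 4].

## 5 Worked Examples

These examples explain the conventions for alignment (Section 5.1) and composition (Section 5.2). The proofs do not use them.

### 5.1 Alignment with one reward

Let $r(x)=x$ on the real line.

**I. The linear term.** For $q=\mathcal N(0,1)$ and $b=1$, formula (4) reads $\lambda-\lambda^2/2$. Thus $\lambda^\star=1$, $p^\star=\mathcal N(1,1)$, and both optimal values are $1/2$. Without the linear term, the dual value would be $0$.

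**II. Absolute continuity.** Let $q$ be uniform on $[0,1]$ and $b=2$. The uniform law on $[3,4]$ satisfies the constraint strictly, but no tilt of $q$ is feasible.

**III. Normalizability.** Let $q(x)=2x^{-3}$ on $[1,\infty)$ and $b=3$. Assumption 1 holds, but $Z_{\rm rw}(\lambda)=\infty$ for every $\lambda>0$. By Appendix D, both optimal values are $0$. Only $q$ has divergence $0$, and its mean is $2$, so no solution exists. Strong duality alone therefore does not give the closed form.

### 5.2 Composition with unequal supports

Let $q^1$ and $q^2$ be uniform on $[0,1]$ and $[0,2]$. Then $Z_{\rm AND}(\lambda)=2^{-\lambda_2}$, so $\lambda^\star=(0,1)$, $p^\star=q^1$ and $u^\star=\log2$. The optimum is a vertex at which the dual function is not stationary. Deleting the factor with weight zero, together with the indicator in (5), would give $q^2$, which has infinite divergence from $q^1$.

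## 6 Conclusion

Constrained alignment and product composition are both solved by normalizing the member of least mass in a log-affine family. The Gibbs principle bounds the objective of every feasible point from below. The least-mass lemma shows that the normalized member is feasible and meets that bound.

---

# Supplementary Materials

## A Limitations

We reprove Theorems 1–4 of [1], with the correction and conventions stated above. We neither use nor reprove that paper's score-based KL formulas or its result on forward-KL mixtures. We make no claim about training algorithms, or about whether a given network class realizes $p^\star$.

## B Related Work

**Alignment and information projection.** Problem (UR-A) is an information projection, whose general theory goes back to Csiszár [9]; see also [10], and [11] for moment inequalities. The proof in [1] cites Slater's theorem from [2] and then evaluates the Lagrangian minimizer. Slater's theorem rests on a separation argument and does not supply a primal solution. The closest elementary treatment we know is Dymetman's [5], for equality constraints. It obtains the multiplier from coercivity and a vanishing gradient, on countable spaces with an everywhere finite partition function. We also minimize the partition function. Lemma 2 replaces the gradient formula and the complementary slackness conditions that inequality constraints would add, and it proves integrability of the rewards along the way.

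**Composition and Chernoff information.** The value of (UR-C) is known as the left KL radius, or multivariate Chernoff divergence [7, 8]; see [12] for two distributions. The identity for fixed weights is classical and is stated generally in [4]. Balsubramani [3, Appendix F.1] derives the radius formula from Sion's minimax theorem, for finite alphabets with full support. Nielsen [6] treats two distributions by differentiating at an interior optimum. Closest to our argument, Mishra, Nussbaum and Wilde [7] minimize the same integral over the simplex in order to compute an error exponent. They use multivariable calculus, distinguish corner from non-corner points, and handle unequal supports separately. Lemma 2 covers interior points, faces, vertices and unequal supports in the same four lines.

**Origins of the tools.** Minimizing an exponential moment to construct a measure with prescribed expectations is a classical device, used for example in no-arbitrage theory [13, 14]. The compactness argument in Appendix C.3 follows that literature. The limit in Lemma 2 is the convergence of power means to the geometric mean [15], equivalently of Rényi divergence to KL divergence [12]. It is a one-sided first-order condition, and monotone difference quotients serve similar purposes in [9, 14]. Families closed under geometric means are studied in [10]. Our contribution is to apply this limit to the unnormalized family, where it gives the constraints and the optimal value of both problems directly.

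## C Proofs

Whenever a minimizer $\lambda^\star$ of the mass has been chosen, $p^\star$ and $d^\star$ are given by (2).

### C.1 Proof of Lemma 1

The identity in (1) follows from $\log(p/w)=\log\big(p/(w/Z)\big)-\log Z$. The inequality and its equality case are Gibbs' inequality, obtained by integrating $\log y\le y-1$ against $p$ at $y=w/(Zp)$.

For the last claim, the lower bound is (1), or is vacuous if $Z=\infty$. The normalized restriction $p_n$ of $w$ to $A_n$ satisfies $D_{\rm KL}(p_n\,\Vert\,w)=-\log\int_{A_n}w\,d\mu\to-\log Z$. ∎

### C.2 Proof of Lemma 2

Let $f:=w_\lambda/w_{\lambda^\star}$ on $S$. For $0<t\le1$, log-affinity and minimality give

$$
\mathbb E_{p^\star}[f^t]=\frac{Z\big((1-t)\lambda^\star+t\lambda\big)}{Z(\lambda^\star)}\ \ge\ 1 .
$$

As $t\downarrow0$, the quotients $(f^t-1)/t$ decrease from the integrable function $f-1$ to $\log f$, because $t\mapsto f^t$ is convex. Each has nonnegative mean. By monotone convergence, $\log f$ is integrable with nonnegative mean. Finally, $D_{\rm KL}(p^\star\,\Vert\,w_\lambda)=d^\star-\mathbb E_{p^\star}[\log f]$. ∎

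### C.3 Proof of Theorem 1

Put $g:=r-b$ and $w_\lambda:=q\,e^{\lambda^\top g}$ for $\lambda\ge0$. This family is log-affine, with mass $Z(\lambda)=e^{-\lambda^\top b}Z_{\rm rw}(\lambda)>0$, and $L_{\rm ALI}(p,\lambda)=D_{\rm KL}(p\,\Vert\,w_\lambda)$ on $\mathcal P$. On $A_n:=\{\lVert r\rVert\le n\}$, both $r$ and $e^{\lambda^\top g}$ are bounded, so the normalized restrictions of $w_\lambda$ lie in $\mathcal P$ for large $n$. Lemma 1 gives $D_{\rm ALI}=-\log Z$, which is (4). The dual optima are therefore the minimizers of $Z$.

**Step 1: a minimizer exists.** By Fatou's lemma, $Z$ is lower semicontinuous. Since $Z(0)=1$, it suffices to show that $\{\lambda\ge0:Z(\lambda)\le1\}$ is bounded. Otherwise this set contains a sequence with $\lVert\lambda_n\rVert\to\infty$ and $\lambda_n/\lVert\lambda_n\rVert\to v$, where $v\ge0$ is a unit vector. Assumption 1 gives $\mathbb E_{\bar p}[v^\top g]>0$. Thus $\{v^\top g>0\}$ has positive probability under $\bar p$, and hence under $q$. On this set $\lambda_n^\top g\to\infty$, so Fatou's lemma gives $Z(\lambda_n)\to\infty$, a contradiction.

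**Step 2: $p^\star$ is feasible and costs at most $d^\star$.** Let $\lambda^\star$ be any minimizer. For every vector $v>0$, condition (N) lets us apply Lemma 2 at $\lambda^\star+v$. It shows that $v^\top g$ is $p^\star$-integrable with nonnegative mean. Positive vectors span $\mathbb R^m$, so each $g_i$ is integrable, and letting $v\to e_i$ gives $\mathbb E_{p^\star}[g_i]\ge0$. Lemma 2 at $\lambda=0$ gives $D_{\rm KL}(p^\star\,\Vert\,q)\le d^\star$.

**Step 3: every other feasible point costs more.** For feasible $p\in\mathcal P$, identity (1) gives

$$
D_{\rm KL}(p\,\Vert\,q)\ \ge\ L_{\rm ALI}(p,\lambda^\star)\ =\ d^\star+D_{\rm KL}(p\,\Vert\,p^\star). \tag{6}
$$

Feasible points outside $\mathcal P$ have infinite cost. Hence $p^\star=q_{\rm rw}^{(\lambda^\star)}$ is the unique solution, and $P^\star_{\rm ALI}=d^\star=D^\star_{\rm ALI}$. It is also the unique minimizer of $D_{\rm KL}(\cdot\,\Vert\,p^\star)$, which is the stated equivalence. ∎

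### C.4 Proof of Theorem 3

Assumption 2 says that $\mathcal P$ is nonempty. Its members vanish almost everywhere outside $S$, so $\mu(S)>0$. If $\mathbf 1^\top\lambda\ne1$, minimizing over $u$ gives $D_{\rm AND}(\lambda)=-\infty$.

For $\lambda\in\Delta$, put $w_\lambda:=\mathbb 1_S\prod_i(q^i)^{\lambda_i}$. This family is log-affine, with mass $Z=Z_{\rm AND}>0$, and on $\mathcal P$

$$
L_{\rm AND}(p,u,\lambda)=\sum_i\lambda_iD_{\rm KL}(p\,\Vert\,q^i)=D_{\rm KL}(p\,\Vert\,w_\lambda).
$$

On $A_n:=\{1/n\le q^i\le n\text{ for all }i\}$, each ratio $w_\lambda/q^i$ is bounded, so the normalized restrictions lie in $\mathcal P$ for large $n$. Lemma 1 gives $D_{\rm AND}=-\log Z$ on $\Delta$. The dual optima are again the minimizers of $Z$.

**Step 1: a minimizer exists.** Since $w_\lambda\le\sum_iq^i$, dominated convergence shows that $Z$ is finite and continuous on the compact set $\Delta$.

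**Step 2: $(p^\star,d^\star)$ is feasible.** Let $\lambda^\star$ be any minimizer. Since $p^\star$ vanishes outside $S$, Lemma 2 at $\lambda=e_i$ reads $D_{\rm KL}(p^\star\,\Vert\,q^i)\le d^\star$.

**Step 3: every other feasible point costs more.** For feasible $(p,u)$, identity (1) gives

$$
u\ \ge\ \sum_i\lambda_i^\star D_{\rm KL}(p\,\Vert\,q^i)\ =\ d^\star+D_{\rm KL}(p\,\Vert\,p^\star).
$$

Hence $(p^\star,d^\star)$ is the unique solution, with $p^\star=q_{\rm AND}^{(\lambda^\star)}$, and $P^\star_{\rm AND}=d^\star=D^\star_{\rm AND}$. The equivalence follows as in Theorem 1. ∎

### C.5 Proof of Theorems 2 and 4

Each diffusion problem restricts the primal variables of the corresponding distribution problem. By hypothesis, the restricted set contains the solution; for (SR-C), note that $u^\star\ge D_{\rm KL}(p^\star\,\Vert\,q^1)\ge0$. The primal value therefore remains $d^\star$.

Restriction can only increase an infimum, so the restricted dual function is at least $d^\star$ at $\lambda^\star$. At any $\lambda\ge0$ it is at most the Lagrangian evaluated at the solution, which is at most $d^\star$ by feasibility. The dual value is thus also $d^\star$. ∎

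## D Additional Proofs

The proofs above are complete in the setting of [1]. For readers who prefer not to assume that the tilts are normalizable, we record what holds without (N). Example III of Section 5.1 shows that primal attainment can then fail.

**Theorem 5 (Alignment without exponential moments).** *Under Assumption 1 alone, formula (4) holds with $\log\infty=\infty$, the dual supremum is attained, and $P^\star_{\rm ALI}=D^\star_{\rm ALI}$. If (UR-A) has a solution, it equals $q_{\rm rw}^{(\lambda^\star)}$ for every dual optimum $\lambda^\star$.*

*Proof.* In Appendix C.3, only Step 2 uses (N). By (6), it remains to show that $P^\star_{\rm ALI}\le d^\star$.

Let $A_n:=\{\lVert r\rVert\le n\}$, and let $Z_n(\lambda)<\infty$ be the mass of $w_\lambda\mathbb 1_{A_n}$. Choose $n_0$ so that $\mathbb E_{\bar p}[g_i\mathbb 1_{A_n}]>0$ for all $i$ and all $n\ge n_0$. For such $n$, Steps 1 and 2 apply to the truncated family, with $\{v^\top g>0\}\cap A_n$ in Step 1. They show that $\{Z_n\le1\}$ is bounded, and they give a minimizer $\lambda_n$ of $Z_n$ and a feasible $p_n$ with

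$$
P^\star_{\rm ALI}\le D_{\rm KL}(p_n\,\Vert\,q)\le-\log Z_n(\lambda_n).
$$

Since $Z_{n_0}(\lambda_n)\le Z_n(\lambda_n)\le Z_n(0)\le1$, a subsequence of $(\lambda_n)$ converges to some $\lambda_\infty\ge0$. Along it, Fatou's lemma gives $\liminf Z_n(\lambda_n)\ge Z(\lambda_\infty)\ge Z(\lambda^\star)$. Therefore $P^\star_{\rm ALI}\le d^\star$. ∎

If $\mathcal S$ induces every path law, then (SR-A) coincides with (UR-A) on path space. Theorem 5 thus also gives [1, Theorem 2] without (N).
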